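# NONEXISTENCE THEOREMS FOR PSEUDOMONOTONE VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We ask whether the interior of the ordering cone in a vector variational inequality can be replaced by its set of inner points, or by any other convex cone $Q$ lying in an open half-space. Consider weakly pseudomonotone, norm upper semicontinuous operators on a closed convex subset $K$ of a Banach space, whose values are norm compact sets of completely continuous operators. We prove that all the corresponding problems are solvable if and only if either $K$ is norm compact, or $K$ is weakly compact and $Q$ is open. If $Q$ lies in a closed cone with dense span and empty interior, such as $\ell_2^+$, there are single-valued, norm continuous counterexamples on every $K$ which is not norm compact.

## 1. INTRODUCTION

Suppose that $X$ and $Y$ are real Banach spaces, that $K\subseteq X$ is nonempty, closed and convex, and that $T$ assigns to each $x\in K$ a nonempty subset $Tx$ of the space $L(X,Y)$ of bounded linear operators. By a *strict cone* we mean a nonempty convex set $Q\subseteq Y$ which is stable under multiplication by positive numbers, and on which some $f\in Y^*$ is strictly positive. The vector variational inequality problem (VVIP) for these data is to find $x_0\in K$ such that

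$$\forall x\in K,\ \exists A\in Tx_0:\quad A(x-x_0)\notin -Q. \tag{1}$$

The problem goes back to Giannessi [**9**]. It is usually studied with $Q=\operatorname{int}C$, where $C$ is the ordering cone. For this choice Daniilidis and Hadjisavvas [**6**] obtained solutions on weakly compact sets, both for monotone operators and for weakly pseudomonotone ones (Theorem A below); see also [**12**]. The positive cones of $c_0$, $\ell_p$ and $L_p[0,1]$, $p<\infty$, are excluded, since they have no interior.

In [**6**], inner points are used to make up for the missing interior of $K$. Can they do the same for $C$? Solutions defined by inner points of the cone are familiar in vector optimisation [**2**]. For monotone operators nothing is lost: one applies [**6**, Theorem 3] to a suitable half-space containing $C$. We know of no earlier study of the pseudomonotone case. The closest results concern $Q=C\setminus\{0\}$ [**5, 8**], and their theorems on pseudomonotone operators use a stronger notion of pseudomonotonicity than the one below.

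We show that the answer is negative, and that no other substitute for the interior does better. For weakly pseudomonotone operators which are admissible in the sense defined below, Theorem 1 determines all pairs $(K,Q)$ for which a solution is guaranteed. If $Q$ is not open, then $K$ must be norm compact, and in that case no monotonicity is needed at all. Theorem 2 gives single-valued, continuous counterexamples for a large class of cones, including the positive cones just listed.

The sufficiency statements in these theorems come from [**6**] and from Browder's fixed point theorem [**4**]. What is new is necessity. It resembles Klee's theorem [**11**] that a noncompact convex subset of a normed space admits a continuous self-map without fixed points, but our examples must in addition be pseudomonotone.

Our terminology is as follows. A *cone* is a nonempty convex set $C\subseteq Y$, stable under multiplication by nonnegative numbers, whose closure is not a linear subspace. We write $C^*$ for the set of $f\in Y^*$ which are nonnegative on $C$. A point of a convex set is an *inner point* (or quasi relative interior point [**3**]) if every closed hyperplane supporting the set there contains the set. For a cone this gives

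$$\operatorname{inn}C=\{y\in C: f(y)>0\text{ for all }f\in C^*\text{ with }f|_C\neq0\}.$$

Thus $\operatorname{inn}C$ is a strict cone whenever it is nonempty, as it is for every closed separable $C$ [**3**]. It equals $\operatorname{int}C$ if the latter is nonempty.

With respect to a strict cone $Q$, the operator $T$ is called:

(i) *weakly pseudomonotone*, if whenever $x,y\in K$ and $A(y-x)\notin-Q$ for some $A\in Tx$, there is $B\in Ty$ with $B(y-x)\notin-Q$;

(ii) *pseudomonotone*, if the same holds with every $B\in Ty$.

The two notions agree for single-valued operators. We call $T$ *admissible* if it is upper semicontinuous for the norm topologies and each $Tx$ is a norm compact set of completely continuous operators. An admissible operator is *upper hemicontinuous*, that is, upper semicontinuous on line segments for the strong operator topology. For a constant cone, [**6**, Theorem 1(α)] says the following.

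**Theorem A.** *Let $K$ be weakly compact and $Q=\operatorname{int}C\ne\emptyset$ for a cone $C$. If $T$ is weakly pseudomonotone and upper hemicontinuous, and its values are norm compact sets of completely continuous operators, then the VVIP has a solution.*

Finally, $x^*\otimes p$ denotes the operator $v\mapsto\langle x^*,v\rangle p$, and $(Tx)v=\{Av:A\in Tx\}$.

## 2. THE MAIN RESULTS

Topological terms refer to the norm unless we say otherwise. For an operator $T$, put

$$P_T(x)=\{v\in X:(Tx)v\subseteq Q\}.$$

By contraposition, $T$ is weakly pseudomonotone exactly when

$$x-y\in P_T(y)\ \Longrightarrow\ x-y\in P_T(x)\qquad(x,y\in K). \tag{2}$$

The VVIP has no solution exactly when

$$\forall x\in K,\ \exists y\in K:\quad x-y\in P_T(x). \tag{3}$$

We shall construct sets with these two properties in one model space, transfer them to $K$, and then realise them as the sets $P_T(x)$.

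The idea is to cut the open unit ball by a hyperplane and to fill one side with rays issuing from a point of that hyperplane. The other side is divided into parallel slices, and the procedure is repeated in each slice. As a slice approaches the first hyperplane, the direction in which it is cut tends weakly to zero. This is what makes the resulting operator continuous.

We need a smooth norm on $c_0$, which we obtain by Kuiper's construction (see [**7**]). Let $\psi(t)=(\max\{2|t|-1,0\})^2$. The convex function $\sum_n\psi(\xi_n)$ on $c_0$ is locally a finite sum. Let $N$ be the Minkowski functional of the set where it is at most $1$. Then $\|\xi\|_\infty\le N(\xi)\le2\|\xi\|_\infty$. By the implicit function theorem, $N$ is $C^1$ away from $0$, with derivative proportional to $(\psi'(\xi_n/N(\xi)))_n$. Set

$$|\xi|^2=N(\xi)^2+\sum_n2^{-n}\xi_n^2 .$$

The function $\frac12|\xi|^2$ is strictly convex and $C^1$. Its derivative $J_0\xi\in\ell_1$ is homogeneous in $\xi$, has dual norm $|\xi|$, and is supported in the support of $\xi$.

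Our model space $Z$ consists of the sequences $z=(z_k)$ of *blocks* $z_k\in c_0$ with $\|z\|^2=\sum_k|z_k|^2<\infty$. Its dual is the corresponding $\ell_2$-sum of copies of $\ell_1$. The map $J:Z\to Z^*$, $Jz=(J_0z_k)_k$, is continuous and satisfies $\|Jz\|=\|z\|$ and $\langle Jz,z\rangle=\|z\|^2$. Since $Jz$ is a subgradient of the strictly convex function $\frac12\|z\|^2$, we have

$$\langle Jz,z-b\rangle>0\quad\text{whenever }\|b\|\le\|z\|\text{ and }b\ne z. \tag{4}$$

Let $(e_n)$ be the unit vectors of $c_0$. For $n\le s\le n+1$, let $\gamma(s)$ be the vector $(n+1-s)e_n+(s-n)e_{n+1}$ divided by its norm. The curves $\gamma$ and $J_0\gamma$ are continuous on $[1,\infty)$ and have norm one. As $s\to\infty$, $\gamma(s)\to0$ weakly and $J_0\gamma(s)\to0$ weak*.

Let $U$ be the open unit ball of $Z$, and put $\delta(z)=1-\|z\|^2$ and $q=\sqrt3/2$. Starting from $d_0\equiv1$, we define functions of $z\in U$ recursively. If $d_{k-1}(z)>0$, let $u_k(z)\in Z$ have $k$th block $\gamma(1/d_{k-1}(z))$ and all other blocks zero. Otherwise let $u_k(z)=0$. Omitting the argument $z$, put

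$$u_k^*=Ju_k,\qquad t_k=\langle u_k^*,z\rangle,\qquad \rho_k=\Big(1-\sum_{j<k}t_j^2\Big)^{1/2},\qquad d_k=d_{k-1}\max\{t_k-\rho_k/2,\,0\}.$$

Since $|t_j|\le|z_j|$, these definitions make sense, $0\le d_k\le d_{k-1}\le1$, and

$$\rho_k^2\ge\delta+|z_k|^2>0. \tag{5}$$

The *centre* of $z$ is

$$c=c(z)=\sum_{k\ge1}\max\{t_k,\rho_k/2\}\,u_k .$$

The first lemma shows, in particular, that this sum is finite.

**Lemma 1.** (i) *The functions $t_k$, $\rho_k$, $d_k$, $\langle Jz,u_k\rangle$ and all scalar coordinates of $c$ are continuous on $U$. If $\beta:U\to\mathbf R$ is continuous and vanishes wherever $d_{k-1}$ does, then $\beta u_k^*$ is continuous.*

(ii) *If $d_{k-1}(z)>0$, then $\rho_k(z)\le q^{k-1}$. For each $z\in U$ there is a least $k$ with $d_k(z)=0$, called the level of $z$. For this $k$,*

$$c=\sum_{j<k}t_ju_j+\tfrac12\rho_ku_k,\qquad \|c\|^2=1-\tfrac34\rho_k^2<1, \tag{6}$$

$$\langle u_j^*,z-c\rangle=0\quad(j\ne k),\qquad \langle u_k^*,z-c\rangle=t_k-\tfrac12\rho_k\le0. \tag{7}$$

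(iii) *Let $z$ have level $k$. If $z+v\in U$, $\langle u_j^*(z),v\rangle=0$ for $j<k$ and $\langle u_k^*(z),v\rangle\le0$, then $c(z+v)=c(z)$.*

Proof: (i) Assume inductively that $d_{k-1}$ and $t_1,\dots,t_{k-1}$ are continuous. Then $u_k$ and $u_k^*$ are continuous on the open set $\{d_{k-1}>0\}$. They have norm at most one, and on approach to a zero of $d_{k-1}$ they tend to $0$ weakly and weak*, respectively. Since $z$ and $Jz$ vary continuously in norm, $t_k$ and $\langle Jz,u_k\rangle$ are continuous on all of $U$. So are the coordinates of $u_k$. The continuity of $\rho_k$, $d_k$ and the coordinates of the $k$th block of $c$ follows. At a zero of $d_{k-1}$, the continuity of $\beta u_k^*$ follows from $\|\beta u_k^*\|\le|\beta|$.

(ii) If $d_{k-1}>0$, then for $j<k$ we have $t_j>\rho_j/2$, so $\rho_{j+1}^2=\rho_j^2-t_j^2\le q^2\rho_j^2$. As $\rho_1=1$, this gives the estimate. By (5) the estimate cannot hold for all $k$, so the level exists.

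At level $k$ we have $t_k\le\rho_k/2$ and $u_j=0$ for $j>k$. The vectors $u_1,\dots,u_k$ have norm one and lie in different blocks, and $u_1^*,\dots,u_k^*$ are biorthogonal to them. This yields (6) and (7).

(iii) Suppose that $d_{j-1}$ and $\rho_j$ take the same values at $z$ and $z+v$, as they do for $j=1$. Then the same is true of $u_j$ and $u_j^*$. If $j<k$, it is also true of $t_j$, and hence of $d_j$ and $\rho_{j+1}$. By induction, $d_{k-1}$, $\rho_k$ and $u_k$ agree at the two points. Finally, $t_k(z+v)\le t_k(z)\le\rho_k/2$. Thus $z+v$ has level $k$, and (6) applies. ∎

**Lemma 2.** *There is a continuous map $g:Z\to Z^*$, equal to $J$ outside $U$, such that for every $z\in U$, of level $k$:*

(i) *if $z\ne c(z)$, then $\langle g(z),z-c(z)\rangle>0$;*

(ii) *if $z=c(z)$, then $g(z)$ is a linear combination of $u_1^*,\dots,u_k^*$ in which $u_k^*$ has a negative coefficient.*

Proof: On $U$, put

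$$\beta_j=\frac{2\delta}{\rho_j^2}\Big(|\langle Jz,u_j\rangle|+\rho_jd_{j-1}\Big).$$

This function is continuous and vanishes wherever $d_{j-1}$ does, so $\beta_ju_j^*$ is continuous on $U$. By (5), $|\langle Jz,u_j\rangle|\le|z_j|\le\rho_j$, and therefore $\beta_j\le4\delta/\rho_j\le4\sqrt\delta\le4\rho_j$. Together with Lemma 1(ii), this gives

$$0\le\beta_j\le4\min\{\sqrt\delta,\ q^{j-1}\}.$$

Hence $\beta_ju_j^*$, extended by zero outside $U$, is continuous on $Z$, and the series in

$$g=J-\sum_{j\ge1}\beta_ju_j^*$$

converges uniformly.

Let $z$ have level $k$. If $\|z\|\le\|c\|$, then $\delta\ge\frac34\rho_k^2$ by (6). Since $d_{k-1}>0$, it follows that

$$\|z\|\le\|c\|\ \Longrightarrow\ \beta_k>\langle Jz,u_k\rangle. \tag{8}$$

(i) Put $a=\frac12\rho_k-t_k\ge0$. By (7),

$$\langle g(z),z-c\rangle=\langle Jz,z-c\rangle+a\beta_k .$$

If $\|c\|\le\|z\|$, this is positive by (4). Suppose that $\|z\|<\|c\|$, and write $c=b+au_k$ with $b=\sum_{j\le k}t_ju_j$. Since $|t_j|\le|z_j|$, we have $\|b\|\le\|z\|$. In particular $b\neq c$, so $a>0$. Then (4) and (8) give

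$$\langle g(z),z-c\rangle=\langle Jz,z-b\rangle+a\big(\beta_k-\langle Jz,u_k\rangle\big)>0 .$$

(ii) Here $z=\sum_{j\le k}t_ju_j$, so $Jz=\sum_{j\le k}t_ju_j^*$ and $g(z)=\sum_{j\le k}(t_j-\beta_j)u_j^*$. By (8), $\beta_k>\langle Jz,u_k\rangle=t_k$. ∎

Let $\Delta$ be the set of $y\in Z$ with finitely many nonzero coordinates, all of them positive, such that the coordinates of each block $y_k$ have sum at most $2q^{k-1}$.

**Lemma 3.** *There are continuous, uniformly bounded maps $h_n:Z\to Z^*$, $n\in\mathbf N$, such that the sets*

$$P(z)=\{v\in Z:\langle g(z),v\rangle>0,\ \langle h_n(z),v\rangle=0\text{ for all }n\}$$

*have the following properties:*

(i) *if $v\in P(z)$, then $v\in P(z+v)$;*

(ii) *for every $z\in Z$ there is $y\in\Delta$ with $z-y\in P(z)$.*

Proof: Let $\pi_\mu$, $\mu\in\mathbf N\times\mathbf N$, be the coordinate functionals of $Z$. Let $(h_n)$ enumerate the maps

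$$\delta\,d_j\,u_j^*\quad(j\ge1),\qquad \delta\,\big(\pi_\mu(z-c)\,\pi_\nu-\pi_\nu(z-c)\,\pi_\mu\big)\quad(\mu,\nu\in\mathbf N\times\mathbf N),$$

extended by zero outside $U$. They are continuous on $U$ by Lemma 1(i), and their norms are at most $4\delta$. Hence they are continuous on $Z$.

At a point of level $k$, the first family annihilates $v$ exactly when $\langle u_j^*,v\rangle=0$ for all $j<k$. The second family annihilates exactly the multiples of $z-c$ if $z\ne c$, and is zero if $z=c$. By (7) and Lemma 2 there are therefore three cases.

(a) If $\|z\|\ge1$, then $P(z)=\{v:\langle Jz,v\rangle>0\}$.

(b) If $z\in U$ and $z\neq c$, then $P(z)=\{\lambda(z-c):\lambda>0\}$.

(c) If $z\in U$ has level $k$ and $z=c$, then $P(z)=\{v:\langle u_j^*,v\rangle=0\text{ for }j<k,\ \langle u_k^*,v\rangle<0\}$.

(i) Let $v\in P(z)$ and $z'=z+v$. In case (a) we have $\langle Jz,z-z'\rangle<0$, so $\|z'\|>\|z\|\ge1$ by (4). A second use of (4) gives $\langle Jz',v\rangle>0$, that is, $v\in P(z')$.

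In cases (b) and (c), the vector $v$ is nonzero, satisfies the two conditions on $v$ involving $u_1^*,\dots,u_k^*$ in Lemma 1(iii), and is a positive multiple of $z'-c(z)$. If $z'\in U$, then $c(z')=c(z)\neq z'$, and $v\in P(z')$ by (b). If $\|z'\|\ge1$, then $\langle Jz',z'-c(z)\rangle>0$ by (4) and (6), and $v\in P(z')$ by (a).

(ii) In the three cases take $y=0$, $y=c$ and $y=c+\frac12\rho_ku_k$, respectively. By (5) and Lemma 1(ii), each nonzero block $y_j$ has the form $\theta\gamma(s)$ with $0<\theta\le\rho_j\le q^{j-1}$. The vector $\gamma(s)$ has at most two nonzero coordinates, and they lie in $(0,1]$. Thus $y\in\Delta$. ∎

**Lemma 4.** *Let $K$ be weakly compact but not compact. Then there are continuous maps $G,H_n:K\to X^*$ with $\|H_n(x)\|\le1$ such that the sets*

$$P_K(x)=\{v\in X:\langle G(x),v\rangle>0,\ \langle H_n(x),v\rangle=0\text{ for all }n\}$$

*satisfy* (2) *and* (3) *in place of $P_T(x)$.*

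Proof: By the Eberlein–Šmulian theorem, $K$ contains a weakly convergent sequence with no norm convergent subsequence. After a translation we may assume that $0\in K$ and that $(x_n)\subseteq K$ is weakly null with $\inf\|x_n\|>0$. By the Bessaga–Pełczyński principle [**1**], such a sequence has a basic subsequence. Passing to it and using the Hahn–Banach theorem, we obtain a bounded sequence $(x_n^*)\subseteq X^*$ biorthogonal to $(x_n)$.

The image of $K$ under $x\mapsto(\langle x_n^*,x\rangle)_n$ is weakly compact in $\ell_\infty$. It is therefore weakly metrisable, and hence norm separable. A diagonal argument gives a subsequence along which $(x_n^*)$ converges at every point of $K$. Pass to this subsequence, and then replace the pairs $(x_n,x_n^*)$ by $(x_{2n},\,x_{2n}^*-x_{2n+1}^*)$. The new system is biorthogonal, and its functionals are bounded and tend to $0$ pointwise on $K$. Re-index it as $(x_{k,n},x_{k,n}^*)$, with $(k,n)\in\mathbf N\times\mathbf N$.

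Let $\lambda_k=Mq^{k/2}$, with $M$ so large that $\sum_k2q^{k-1}/\lambda_k\le1$. Since $\sum_k\lambda_k^2<\infty$, the formulas

$$\Phi x=\big(\lambda_k\langle x_{k,n}^*,x\rangle\big)_{k,n},\qquad \Psi\zeta=\sum_{k,n}\lambda_k\zeta_{k,n}\,x_{k,n}^*$$

define bounded linear maps $\Phi:\operatorname{span}K\to Z$ and $\Psi:Z^*\to X^*$. They satisfy $\langle\Psi\zeta,x\rangle=\langle\zeta,\Phi x\rangle$ for $x\in\operatorname{span}K$.

Each $y\in\Delta$ is the image under $\Phi$ of the finite sum $\sum\lambda_k^{-1}y_{k,n}x_{k,n}$. Its coefficients are nonnegative with total at most $1$, so it belongs to $K$. Thus $\Delta\subseteq\Phi(K)$.

Put $G=\Psi\circ g\circ\Phi$ and $H_n=\varepsilon\,\Psi\circ h_n\circ\Phi$, with $\varepsilon>0$ small enough that $\|H_n\|\le1$. For $x\in K$ and $v\in K-K$ we have $v\in P_K(x)$ if and only if $\Phi v\in P(\Phi x)$. So (2) and (3) follow from the two parts of Lemma 3. ∎

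**Theorem 1.** *For a nonempty closed convex set $K\subseteq X$ and a strict cone $Q\subseteq Y$, the following are equivalent:*

- **(a)** *the VVIP has a solution for every admissible, weakly pseudomonotone $T$;*
- **(b)** *the VVIP has a solution for every weakly pseudomonotone $T$ which is continuous in the Hausdorff metric and whose values are compact convex sets of compact operators;*
- **(c)** *either $K$ is compact, or $K$ is weakly compact and $Q$ is open.*

Proof: Fix $f\in Y^*$ strictly positive on $Q$. The operators in (b) are admissible, so (a) implies (b).

(c) ⇒ (a). If $K$ is weakly compact and $Q$ is open, apply Theorem A to $C=Q\cup\{0\}$.

Now let $K$ be compact, and let $T$ be any admissible operator for which the VVIP has no solution. By (3), the convex sets

$$\Gamma(x)=\Big\{y\in K:\min_{A\in Tx}f(A(x-y))>0\Big\}$$

are nonempty. For fixed $y$ the minimum is lower semicontinuous in $x$, so $\{x:y\in\Gamma(x)\}$ is open in $K$. By Browder's theorem [**4**], a multifunction from a compact convex set to itself with these properties has a fixed point. But $x\in\Gamma(x)$ is impossible.

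(b) ⇒ (c). Suppose first that $K$ is not weakly compact. By James's theorem [**10**], some $x^*\in X^*$ has no minimum on $K$. For $p\in Q$, the constant operator $x^*\otimes p$ then satisfies (2) and (3), so (b) fails.

It remains to treat the case where $K$ is weakly compact but not compact, and $Q$ is not open. Take $p\in Q\setminus\operatorname{int}Q$ and points $p_m\notin Q$ with $\|p_m-p\|\le m^{-2}$. Put $w_m=m(p_m-p)$. With $G$ and $H_n$ from Lemma 4, define

$$Tx=G(x)\otimes p+\overline{\operatorname{conv}}\,\{\pm n^{-1}H_n(x)\otimes w_m:\ m,n\in\mathbf N\}.$$

The operators in braces have norm at most $1/(mn)$. Hence $Tx$ is a compact convex set of compact operators. The Hausdorff distance between $Tx$ and $Tx'$ is at most

$$\|p\|\,\|G(x)-G(x')\|+\sup_nn^{-1}\|H_n(x)-H_n(x')\|,$$

which tends to $0$ as $x'\to x$.

We claim that $P_T(x)=P_K(x)$. Let $v\in X$ and $\alpha=\langle G(x),v\rangle$. If $v\in P_K(x)$, then $(Tx)v=\{\alpha p\}\subseteq Q$.

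Conversely, let $(Tx)v\subseteq Q$. Then $\alpha p\in Q$, and applying $f$ gives $\alpha>0$. Suppose that $\eta=\langle H_n(x),v\rangle\neq0$ for some $n$. Then $(Tx)v$ contains $\alpha p+\lambda w_m$ whenever $|\lambda|\le|\eta|/n$. For large $m$ we may take $\lambda=\alpha/m$. This gives $\alpha p_m\in Q$, a contradiction, and the claim follows.

By Lemma 4, $T$ is weakly pseudomonotone and the VVIP has no solution. ∎

For many cones in infinite-dimensional spaces, a single operator can impose all the equations $\langle H_n(x),v\rangle=0$.

**Theorem 2.** *Let the strict cone $Q$ be contained in a closed cone $C$ which satisfies one of the following conditions:*

- **(α)** *$\operatorname{int}C=\emptyset$ and $C-C$ is dense in $Y$;*
- **(β)** *the closure of $C-C$ has infinite codimension in $Y$.*

*Then the VVIP has a solution for every single-valued, continuous, pseudomonotone map $T$ from $K$ into the compact operators if and only if $K$ is compact.*

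Proof: If $K$ is compact, Theorem 1 applies. If $K$ is not weakly compact, we use the constant operator from its proof. So let $K$ be weakly compact but not compact.

We first show that for every finite set $F\subseteq Y$ and every $\varepsilon>0$ there is $f\in C^*$ with

$$\|f\|=1,\qquad |f(y)|\le2\varepsilon\quad(y\in F). \tag{9}$$

In case (β), take $f$ vanishing on $C\cup F$. In case (α), approximate each $y\in F$ within $\varepsilon$ by $a_y-b_y$, where $a_y,b_y\in C$, and put $s=\sum_{y\in F}(a_y+b_y)$. Since $\operatorname{int}C=\emptyset$, there is $s'\notin C$ with $\|s-s'\|<\varepsilon$. Separation gives $f\in C^*$ with $\|f\|=1$ and $f(s')<0$. Then $f(s)<\varepsilon$, so all the numbers $f(a_y)$ and $f(b_y)$ lie in $[0,\varepsilon)$. This proves (9).

Fix $p\in Q$. Using (9), choose successively $f_m\in C^*$ and $y_m\in Y$ such that

$$\|f_m\|=1,\qquad |f_m|\le\frac1{(m+1)!}\ \text{ on }\{p,y_1,\dots,y_{m-1}\},\qquad \|y_m\|\le2,\qquad f_m(y_m)=1 .$$

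Take $G$ and $H_n$ from Lemma 4. Let $(H_m')$ be a sequence in which each of the maps $H_n$ and $-H_n$ occurs infinitely often, and no other map occurs. Define

$$Tx=G(x)\otimes p+\sum_{m\ge1}\frac1{m!}\,H_m'(x)\otimes y_m .$$

The series converges uniformly in operator norm, so $T$ is continuous and each $Tx$ is compact. For $v\in X$, estimating the terms before and after the $m$th one gives

$$\big|\,m!\,f_m((Tx)v)-\langle H_m'(x),v\rangle\,\big|\le\frac{|\langle G(x),v\rangle|+6\|v\|}{m+1}. \tag{10}$$

If $(Tx)v\in Q$, then $f_m((Tx)v)\ge0$ for all $m$. By (10), $\liminf_m\langle H_m'(x),v\rangle\ge0$, which forces $\langle H_n(x),v\rangle=0$ for every $n$. Hence $(Tx)v=\langle G(x),v\rangle p$, and so $\langle G(x),v\rangle>0$. Thus $P_T(x)\subseteq P_K(x)$, and the reverse inclusion is clear. By Lemma 4, $T$ is pseudomonotone and the VVIP has no solution. ∎

We can now answer the question raised in the Introduction.

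**Corollary.** *Let $K$ be weakly compact but not compact, and let $Q=\operatorname{inn}C\neq\emptyset$ for a closed cone $C$. The conclusion of Theorem A holds for all $T$ satisfying its hypotheses with this $Q$ if and only if $\operatorname{int}C\ne\emptyset$. If $C-C$ is dense, the same equivalence holds for single-valued, continuous, pseudomonotone maps into the compact operators.*

Proof: If $\operatorname{int}C\ne\emptyset$, then $Q=\operatorname{int}C$ and Theorem A applies. Otherwise $Q$ is not open, and Theorems 1 and 2 supply the counterexamples. ∎

**Remark 1.** Let $C$ be a closed cone admitting a functional strictly positive on $Q=C\setminus\{0\}$. If $\dim Y\ge2$, then $Q$ is not open, because it is a proper, relatively closed subset of the connected set $Y\setminus\{0\}$. So Theorem 1 rules out an analogue of Theorem A for Pareto solutions, even when $C=\mathbf R_+^2$.

For the circular cone in $\ell_2$ considered in [**6**, Remark 2], the counterexample can be taken single-valued. A tangent hyperplane $Y_0$ meets that cone in a half-line, and one applies Theorem 2(β) to $Q\cap Y_0$ in the space $Y_0$.

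**Remark 2.** Coercivity does not restore existence. Let $X$ be reflexive, and let $K$ have a bounded subset which is not relatively compact. In Lemma 4 the points $x_n$ can be taken from that subset, and the functionals can be made to tend to $0$ pointwise on all of $X$. The lemma then holds for $K$, with all the points $y$ in (3) lying in one bounded set. The resulting counterexamples satisfy the coercivity condition of [**6**, Theorem 2] for any cone containing $Q$.

**Remark 3.** For one particular pair $(K,Q)$ there is a short Lipschitz example. Let $X=\ell_2$, $K=\{x\ge0:\|x\|\le1\}$ and $Y=\ell_2(\mathbf N\times\mathbf N)$. Let $Q$ be the set of inner points of the positive cone, that is, the elements with all coordinates positive. With $r_m=1-1/m$, put

$$a_{2m-1}=(\|x\|-r_m)v_m,\qquad a_{2m}=(\|x\|-1)v_m,$$

$$(Tx)v=\Big(2^{-m-n}\big(na_m+\textstyle\sum_j2^{-j}a_j\big)\Big)_{m,n}.$$

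Then $(Tx)v\in Q$ exactly when $a\ge0$ and $a\ne0$. If $\|x\|=1$, the set $P_T(x)$ consists of the nonzero $v\ge0$. If $\|x\|<1$, it consists of the nonzero $v\le0$ with $v_m=0$ whenever $r_m<\|x\|$.

For $x,y\in K$, the relation $x-y\in P_T(y)$ forces $\|x\|\le\|y\|<1$, and then $P_T(y)\subseteq P_T(x)$. This gives (2). For (3), take $y=0$ if $\|x\|=1$. Otherwise take $y=x+\varepsilon e_m$, with $m$ large and $\varepsilon>0$ small.

**Remark 4.** When $Y$ is finite-dimensional and $K$ is weakly compact, our counterexamples are multivalued. We have not decided whether single-valued, continuous ones exist in that case.
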